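# Learning Conjunctions with Few Rounds of Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard noise-tolerant algorithm for monotone conjunctions of $n$ variables asks all its statistical queries at once, with additive tolerance of order $1/n$. We determine how large the tolerance can be when polynomially many queries are asked in $r$ rounds and the distribution is arbitrary. For every fixed $r$ and fixed accuracy $\epsilon<1/2$, the answer is $n^{-\sigma_r}$ up to polylogarithmic factors, where $\sigma_r=1,\frac34,\frac9{14},\frac{13}{22},\frac{35}{62},\dots$ is an explicit sequence decreasing to $1/2$. Thus the standard tolerance is essentially optimal for one round, and every further round gains a power of $n$. The lower bound permits arbitrary hypotheses and unlimited computation. The matching algorithm runs in polynomial time and outputs a conjunction. We apply the results to Horn clauses and to random classification noise.

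## 1 Introduction

Kearns's statistical query method [14] turns algorithms that use only approximate expectations into algorithms that tolerate random classification noise [2]. Its cost is governed by the *tolerance* $\tau$ of the queries. A batch of queries that is fixed in advance can be answered from one sample of size roughly $1/\tau^2$.

Horváth, Sloan and Turán [11] apply the method to several classes of logic programs, in each case by way of conjunctions. They reduce the sample size for forest background knowledge by enlarging the tolerance, and they emphasize that their queries for this class are non-adaptive, since adaptive queries call for new samples. For conjunctions of $n$ variables the tolerance is of order $\epsilon/n$. They ask whether a polynomial time algorithm can avoid the resulting quadratic sample size.

In this paper we determine how far the tolerance can be enlarged with a given amount of adaptivity. Put

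$$\beta_r=\min_{\substack{a,b\in\{0,1,\dots\}\\ a+b=r-1}}\left(2^{a+1}+2\,(3/2)^b-3\right),\qquad \sigma_r=\frac12+\frac1{2\beta_r}. \tag{1}$$

For fixed $r$ and $\epsilon<1/2$, we show that the largest tolerance at which polynomially many queries in $r$ rounds suffice is $n^{-\sigma_r}$, up to polylogarithmic factors.

| rounds | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\tau$ | $n^{-1}$ | $n^{-3/4}$ | $n^{-9/14}$ | $n^{-13/22}$ | $n^{-35/62}$ |
| $1/\tau^2$ | $n^2$ | $n^{3/2}$ | $n^{9/7}$ | $n^{13/11}$ | $n^{35/31}$ |

Kasiviswanathan et al. [13] separated adaptive from non-adaptive statistical queries using a specially designed class. The work closest to ours is that of Daniely and Feldman [6] and Dagan and Feldman [5], who prove exponential one-round lower bounds for decision lists and for large-margin halfspaces. Dagan and Feldman also ask about lower bounds for several rounds. These results do not apply to conjunctions, which are polynomially learnable in one round. The one-round characterization of Edmonds, Nikolov and Pitassi [8] covers agnostic learning and leaves the realizable case open. Acharya et al. [1] obtain polynomial gaps between interactive and non-interactive mean estimation. We know of no earlier matching bounds for conjunctions in terms of the number of rounds.

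Section 2 gives definitions and the recurrence behind (1). In Sect. 3 we present the algorithm, which uses the mean estimation method of Feldman, Guzmán and Vempala [9].

Section 4 contains the main result, the lower bound. We hide the target at the end of a random chain of sets and reveal one set per round, a scheme familiar from lower bounds for parallel search and optimization [3, 12]. To keep the rest of the chain hidden, we add examples that equalize first moments. Moment matching is an established source of statistical query lower bounds [5, 7]. Here the added examples must be consistent with one conjunction, and they must not give away the chain in any later round.

Section 5 treats noisy data and Horn clauses, and Sect. 6 lists open problems. Two probabilistic lemmas are proved in Appendix A.

## 2 Preliminaries

### 2.1 Conjunctions and Rounds of Queries

Let $[n]=\{1,\dots,n\}$, where $n\ge3$. We identify an instance with the set $z\subseteq[n]$ of its *false* variables. A monotone conjunction is given by a set $S\subseteq[n]$. Its value $c(z)$ is 1 if $z\cap S=\emptyset$, and 0 otherwise. Instances come from an unknown distribution $D$.

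A *statistical query* is a $[0,1]$-valued function $\chi$ of a labeled instance. An oracle with *tolerance* $\tau$ may return any number within $\tau$ of $\mathbf E_D\,\chi(z,c(z))$. Requiring Boolean queries, as in [11], makes no essential difference: querying the first $\lceil\log_2(1/\tau)\rceil$ binary digits of $\chi$ determines its mean within $2\tau$.

An *$r$-round algorithm* submits $r$ batches of queries. Each batch may depend on its random bits and on the answers to earlier batches. It *learns with accuracy $\epsilon$* if, for every $S$, every $D$ and every legal oracle, its hypothesis has error at most $\epsilon$ with probability at least $2/3$. We assume $0<\epsilon<1/2$. Learning then requires $\tau<1$.

### 2.2 The Exponents

Throughout the paper $r$ is fixed, and

$$K=n^{1/(2\beta_r)},\qquad \tau_*=n^{-\sigma_r}=\frac1{K\sqrt n}=\frac{K^{\beta_r-1}}n .$$

Both bounds lead to the increasing function $\psi(u)=u-1-|u|/2$. We write $\psi^{(a)}$ for its $a$th iterate.

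**Lemma 1.** *The minimum of $u-\psi^{(r-1)}(u)$ over all real $u$ is $\beta_r-1$. It is attained at some $u\in[0,\beta_r-1]$.*

*Proof.* For $r=1$ take $u=0$. For $r\ge2$ the function is continuous, piecewise linear and at least $|u|/2$. It therefore attains its minimum at a breakpoint, where $\psi^{(a)}(u)=0$ for some $a\le r-2$.

For any $a\le r-1$, the unique solution of $\psi^{(a)}(u)=0$ is $u=2^{a+1}-2$. Also $\psi^{(b)}(0)=2-2(3/2)^b$. With $b=r-1-a$, the value at this $u$ is $2^{a+1}+2(3/2)^b-4$, which is at least $u$. □

Since $\psi(u)\le u-1$, we have $\beta_{r+1}\ge\beta_r+1$. So $\sigma_r$ decreases strictly to $1/2$.

## 3 Learning Conjunctions in $r$ Rounds

The following lemma is due to Feldman, Guzmán and Vempala [9]. We include a proof, by the truncation method of Lyubarskii and Vershynin [15].

**Lemma 2.** *Let $v$ be an efficiently computable function from labeled instances to vectors in $\mathbb R^n$ of Euclidean norm at most $R$. One round of polynomially many queries of tolerance $\tau$ gives, in polynomial time, an estimate of $\mathbf E\,v$ with Euclidean error at most $5R\tau$.*

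*Proof.* Let $s$ be uniform on a four-wise independent family in $\{\pm1\}^n$ of polynomial size. For $|x|\le R$ we have $x=\mathbf E_s(s\cdot x)s$ and $\mathbf E_s(s\cdot x)^4\le3R^4$. Bessel's inequality gives $|\mathbf E_s b_ss|^2\le\mathbf E_sb_s^2$ for all coefficients $b_s$.

Let $a_s$ be $s\cdot x$ truncated to $[-R,R]$. Then $|s\cdot x-a_s|\le(s\cdot x)^2/(4R)$, so $|x-\mathbf E_sa_ss|\le R/2$. Repeat this on the residual with $R/2$ in place of $R$, and so on. After $\lceil\log_2(1/\tau)\rceil$ steps we have coefficients $a_s(x)\in[-2R,2R]$ with $|x-\mathbf E_sa_s(x)s|\le R\tau$.

One query estimates the mean of $a_s(v)$ within $4R\tau$. Another application of Bessel's inequality finishes the proof. □

The fewer false variables an instance has, the smaller $R$ can be. Our algorithm therefore partitions the variables into blocks and assigns a *cap* $W(G)$ to each block $G$. Instances with at least $W(G)$ false variables in $G$ are ignored in later rounds.

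For $x\in[0,1]$, let $\mathrm{rd}(x)$ be the least power of two that is at least $\max(x,\tau/n)$. Put

$$B=r\,(2+\log_2(n/\tau))^{2r},\qquad b=\ln(12/\epsilon),\qquad\gamma=\frac{\epsilon}{12Bb}.$$

For a vector $p$, write $p(H)=\sum_{i\in H}p_i$.

**Algorithm REFINE.**

1. Let $\mathcal G_0=\{[n]\}$ and $W([n])=n$. Let $X_0$ be the set of all instances.
2. For $j=1,\dots,r$, do the following.
   - Define $p_i=\Pr(z\in X_{j-1},\,i\in z,\,c(z)=1)$ and $q_i=\Pr(z\in X_{j-1},\,i\in z,\,c(z)=0)$.
   - On each $G\in\mathcal G_{j-1}$, obtain estimates $\hat p,\hat q\in[0,1]^G$ with Euclidean error at most $E(G)=5\tau\sqrt{W(G)}$. For $j=1$, query each $p_i$ and $q_i$ directly. For $j>1$, use Lemma 2.
   - Form $\mathcal G_j$ by splitting each $G$ according to the pairs $(\mathrm{rd}(\hat p_i),\mathrm{rd}(\hat q_i))$. Give each new block $H\subseteq G$ the cap $W(H)=\bigl(\hat p(H)+E(G)\sqrt{|H|}\bigr)/\gamma$.
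   - Let $X_j=\{z\in X_{j-1}:|z\cap H|<W(H)\text{ for all }H\in\mathcal G_j\}$.
3. For each block $H$ of $\mathcal G_1,\dots,\mathcal G_r$, select each variable of $H$ independently with probability $\min(1,b/W(H))$. Output the conjunction of all selected variables.

Blocks of different rounds are regarded as different. At most $B$ blocks are created.

**Theorem 3.** *For every $r$ there is a constant $C$ such that Algorithm* REFINE *learns monotone conjunctions with accuracy $\epsilon$, in $r$ rounds and polynomial time, with tolerance*
$$\tau=\epsilon^{3/2}\,n^{-\sigma_r}/(\ln(n/\epsilon))^{C}.$$

*Proof.* For sufficiently large $C$ we have
$$\tau\le\gamma^{3/2}\tau_*/120. \tag{2}$$
The main point is that few negative instances remain in $X_r$.

**Lemma 4.** *For every $H\in\mathcal G_r$, we have $\Pr(z\in X_r\text{ and }z\cap H\cap S\ne\emptyset)\le\gamma$.*

*Proof of lemma.* Suppose not. Let $G_0\supseteq\dots\supseteq G_r=H$ be the blocks containing $H$, and put $W_j=W(G_j)$ and $k=|H\cap S|\ge1$. Some instance of $X_r$ meets $H$, so every $W_j$ exceeds 1.

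In round 1, each variable of $S$ has $\hat p_i\le\tau$. Hence $\hat p_i\le2\tau$ throughout $G_1$, and
$$W_1\le7\tau n/\gamma\le K^{\beta_r-1}.$$

Now consider a round $j\ge2$, and write $W=W_{j-1}$ and $E=5\tau\sqrt W$. Since $p$ vanishes on $S$, some $i\in H\cap S$ has $\hat p_i\le E/\sqrt k$. Also $\tau/n\le E/\sqrt k$, so $\hat p_i\le2E/\sqrt k$ throughout $G_j$. As $|G_j|\ge k$, it follows that
$$W_j\le\frac{3|G_j|E}{\gamma\sqrt k}. \tag{3}$$

Put $k'=k/\gamma$. We claim that $|G_j|\le8\min(n,k'W)$. This is clear if $k'W>n$. Otherwise (2) gives $E\sqrt k\le\gamma/2$. Our supposition implies $q(H\cap S)>\gamma$, so some $i\in H\cap S$ has $\hat q_i>\gamma/(2k)$. Since $\tau/n\le\gamma/(4k)$, we get $\hat q_i>\gamma/(4k)$ throughout $G_j$. On the other hand, $q(G_j)\le W$ by the definition of $X_{j-1}$. Thus
$$|G_j|\,\gamma/(4k)\le W+E\sqrt n\le2W,$$
which proves the claim.

Write $W_j=K^{w_j}$ and $k'=nK^{-\kappa}$. By (2), (3) and the claim,
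$$W_j\le\tau_*\min(n,k'W)\sqrt{W/k'}=K^{\,w_{j-1}-1-|w_{j-1}-\kappa|/2}.$$
That is, $w_j-\kappa\le\psi(w_{j-1}-\kappa)$. Since $\psi$ is increasing, Lemma 1 gives $w_r\le w_1-(\beta_r-1)\le0$. This contradicts $W_r>1$. □

By Lemma 4, the negative instances in $X_r$ have probability at most $B\gamma$. An instance outside $X_r$ reaches the cap of some block, so the output accepts it with probability at most $e^{-b}=\epsilon/12$.

Every block $H$ satisfies $p(H)\le\gamma W(H)$ in the round that creates it. By Markov's inequality, the positive instances outside $X_r$ have probability at most $B\gamma$. The positive instances in $X_r$ that the output rejects have expected probability at most $\sum_Hb\,p(H)/W(H)\le Bb\gamma$.

The expected error is therefore at most $\epsilon/12+3Bb\gamma=\epsilon/3$, and Markov's inequality completes the proof. □

## 4 The Lower Bound

**Theorem 5.** *For every $r$ and every $\epsilon<1/2$ there is a constant $C$ with the following property. If an $r$-round algorithm learns monotone conjunctions of $n$ variables with accuracy $\epsilon$ from at most $N$ queries of tolerance $\tau$, then*
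$$\tau\le(\ln Nn)^C\,n^{-\sigma_r}.$$
*The algorithm may use arbitrary hypotheses and unlimited computation.*

The proof occupies this section.

### 4.1 Random Product Distributions

Let $f$ be a $[0,1]$-valued function of instances. For $x\in[0,1]^n$, let $F(x)$ be the mean of $f(z)$ when each $i$ belongs to $z$ independently with probability $x_i$. Then $F$ is multilinear. We write $\partial_R$ for the mixed derivative in the coordinates of $R$, and $\|Y\|_p=(\mathbf E|Y|^p)^{1/p}$, where $p\ge2$ is an integer.

We use two standard inequalities. First, let $G$ be multilinear with $|G|\le1$ on $[0,1]^n$, and let $x_i=\bar x$ for all $i\in J$. Parseval's identity for biased product measures [16] gives
$$\sum_{R\subseteq J}\bigl(\bar x(1-\bar x)\bigr)^{|R|}\,(\partial_RG(x))^2\le1. \tag{4}$$
Second, let $d_i$ be martingale differences in a Euclidean space, with $|d_i|\le a$. The Rosenthal–Burkholder inequality [17, Theorem 4.1] gives, with an absolute constant $C_0$,
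$$\Bigl\|\sum_id_i\Bigr\|_p\le C_0\,p\,\Bigl(a+\Bigl\|\Bigl(\sum_i\mathbf E\bigl[|d_i|^2\mid\text{past}\bigr]\Bigr)^{1/2}\Bigr\|_p\Bigr). \tag{5}$$

The next lemma says that when the probabilities $x_i$ are small and random, a query sees little besides a linear function of them. We also write $\bar x$ for the point $(\bar x,\dots,\bar x)$.

**Lemma 6.** *Let $x_1,\dots,x_n\in[0,\mu]$ be independent and identically distributed with mean $\bar x$, where $\mu\le1$. Then $\mathbf E(F(x)-F(\bar x))^2\le\mu$, and*
$$\Bigl\|F(x)-F(\bar x)-\sum_i(x_i-\bar x)\,\partial_iF(\bar x)\Bigr\|_p=O(p^3\mu),$$
*with an absolute implied constant.*

The first round needs a different estimate.

**Lemma 7.** *Let the pairs $(I_i,x_i)$ be independent and identically distributed, where $I_i$ is a fair bit. Suppose that $x_i=1/(2p)$ when $I_i=0$, and that $x_i\in[0,\mu]$ when $I_i=1$, where $\mu\le1/(4p)$. Then*
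$$\|F(x)-\mathbf E[F(x)\mid I]\|_p\le4p\mu.$$

Both lemmas are proved in Appendix A.

### 4.2 The Hard Distribution

Let $L=\lceil2\ln(Nn)\rceil$. We write $x\lesssim y$ if $x\le L^cy$ for some $c$ depending only on $r$, and $x\approx y$ if $x\lesssim y\lesssim x$. We may assume that $n$ is large and that $K$ exceeds a sufficiently large fixed power of $L$. Otherwise a suitable $C$ makes the bound of Theorem 5 at least 1.

By Lemma 1 there is a $\kappa\in[0,\beta_r-1]$ such that the sequence
$$w_1=\beta_r-1,\qquad w_{j+1}=w_j-1-|w_j-\kappa|/2$$
has $w_r=0$. Put $n_0=n$, $n_1=n/2$ and $n_{r+2}=0$. For $1\le j\le r$ put
$$n_{j+1}=2^{-j-1}\,n\,\min(1,K^{w_j-\kappa}),\qquad T_j=L^{2(r-j)+1}K^{w_j}.$$
Let $\nu_\ell=n_\ell-n_{\ell+1}$, so that $n_\ell/2\le\nu_\ell\le n_\ell$. Let $k=n_{r+1}\approx nK^{-\kappa}$. Substituting the definitions gives
$$T_j/n_{j+1}\approx K^{\max(w_j,\kappa)}/n\le\tau_*\qquad(1\le j\le r), \tag{6}$$
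and, for $1\le j<r$,
$$\frac{T_{j+1}}{n_{j+1}}\approx \frac{K^{(w_j+\kappa)/2-1}}n\approx\tau_*\sqrt{T_j/k},\qquad \frac{T_{j+1}}{T_j}\lesssim\frac1K. \tag{7}$$

Give each variable $i$ an independent random *level* $\ell(i)\in\{0,\dots,r+1\}$, equal to $\ell$ with probability $\nu_\ell/n$. Let $U_j=\{i:\ell(i)\ge j\}$. The target is $S=U_{r+1}$. We denote by $\mathcal F_j$ the information $(U_0,\dots,U_j)$.

A *profile* is a function $\theta:\{0,\dots,r+1\}\to[0,1]$. It defines the distribution $M_\theta$ under which each $i$ belongs to $z$ independently with probability $\theta(\ell(i))$. All our profiles have $\theta(0)=1/(2L)$. Put $\mu(\theta)=\max_{\ell\ge1}\theta(\ell)$.

The *$j$-load* of $\theta$ is $\sum_{\ell\ge j}\nu_\ell\theta(\ell)$. If it equals $T$, then, given $\mathcal F_j$, the numbers $\theta(\ell(i))$ for $i\in U_j$ are independent and identically distributed with mean $T/n_j$. Two profiles are *$j$-similar* if they agree below level $j$ and have the same $j$-load. They are then also $j'$-similar for every $j'<j$.

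A *component* is a profile $\theta$ with a weight $\omega\ge0$. The *aggregate* of a set of components is the function $\sum\omega\,\theta$. None of the profiles or weights below depends on the random levels.

**The main components.** These are $P$ and $Q$, each of weight 1. For $1\le\ell<r$ let $P(\ell)=Q(\ell)=(T_\ell-T_{\ell+1})/\nu_\ell$, and let
$$P(r)=T_r/\nu_r,\quad P(r+1)=0,\qquad Q(r)=0,\quad Q(r+1)=T_r/k=L/k.$$
They are $r$-similar, and both have $j$-load $T_j$ for $1\le j\le r$. The profile $P$ produces positive instances, and $Q$ almost always produces negative ones. The remaining components have small weight. Their purpose is to make aggregates constant on the levels that are still hidden.

**Further positive components.** Start with $\mathcal P_r=\{P\}$. For $j=r-1,\dots,1$, let $t_{j+1}$ be the aggregate of $\mathcal P_{j+1}$ at level $j+1$. Form $\mathcal P_j$ by adding to $\mathcal P_{j+1}$ a component $P_{j,\ell}$ for each $\ell$ with $j+2\le\ell\le r$. Its profile agrees with $P$ below level $j$, equals $T_j/\nu_\ell$ at level $\ell$, and is zero elsewhere. Its weight is
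$$(t_{j+1}-t_{j+2})\,\nu_\ell/T_j.$$

We claim that $t_{j+1}\approx T_{j+1}/n_{j+1}$, and that for $1\le j<r$:

> **(P)** The members of $\mathcal P_j$ are $j$-similar to $P$ and have total weight $1+o(1)$. Their aggregate is $t_{j+1}$ on levels $j+1,\dots,r$, and 0 on level $r+1$.

We use downward induction. The members of $\mathcal P_{j+1}$ have $(j+1)$-load $T_{j+1}$ and total weight at most 2, so $t_{j+1}\le2T_{j+1}/\nu_{j+1}$. The component $P$ alone contributes at least $T_{j+1}/(2\nu_{j+1})$. This gives the estimate for $t_{j+1}$.

For $j\le r-2$, (7) now gives $t_{j+2}\lesssim t_{j+1}/\sqrt K$, so the new weights are nonnegative. Their sum is at most $t_{j+1}n_{j+1}/T_j\lesssim1/K$. Each $P_{j,\ell}$ has $j$-load $T_j$ and raises the aggregate at level $\ell$ from $t_{j+2}$ to $t_{j+1}$. This proves (P).

**Further negative components.** For $1\le j\le r$ put $u_{j+1}=L^{r-j+1}K^{w_j}/n_{j+1}$. Then $u_{r+1}=L/k$, and for $j<r$ we have
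$$u_{j+1}\ge2u_{j+2},\qquad Lu_{j+1}n_{j+1}\le T_j. \tag{8}$$
Start with $\mathcal Q_r=\{Q\}$. For $j=r-1,\dots,1$, let $A$ be the aggregate of $\mathcal Q_{j+1}$. Form $\mathcal Q_j$ by adding one component $Q_j$ of weight $1/L$. Its profile agrees with $Q$ below level $j$, and
$$Q_j(\ell)=L\,(u_{j+1}-A(\ell))\qquad(\ell>j).$$
The value $Q_j(j)$ is chosen to make the $j$-load equal to $T_j$. Then:

> **(Q)** The members of $\mathcal Q_j$ are $j$-similar to $Q$. Their aggregate is $u_{j+1}$ on all of the levels $j+1,\dots,r+1$.

We must check that $Q_j$ is nonnegative. For $\ell\ge j+2$ we have $A(\ell)=u_{j+2}$, so $Q_j(\ell)\ge u_{j+2}\ge L/k$ by (8). Next, $A(j+1)\le2T_{j+1}/\nu_{j+1}\lesssim u_{j+1}/K$, so $Q_j(j+1)\ge0$. Finally, the second part of (8) gives $0\le Q_j(j)\le T_j/\nu_j$.

**The mixture.** By (6), all values of $P$, $Q$ and the $Q_j$ at levels $\ell\ge1$ are $\lesssim\tau_*\le K^{-2}$. The one other nonzero value of $P_{j,\ell}$ at these levels is
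$$T_j/\nu_\ell\lesssim K^{w_1+\kappa}/n\le K^{-2},$$
and its product with the weight is at most $t_{j+1}\lesssim\tau_*$. Hence every component satisfies
$$\mu(\theta)\lesssim K^{-2},\qquad\omega\,\mu(\theta)\lesssim\tau_*. \tag{9}$$
In particular $\mu(\theta)\le1/(4L)$, so all profiles take values in $[0,1/2]$. Let $Z=2+o(1)$ be the total weight of $\mathcal P_1\cup\mathcal Q_1$. The hard distribution is
$$D=\frac1Z\sum_{\mathcal P_1\cup\mathcal Q_1}\omega\,M_\theta .$$

### 4.3 Answering the Queries

For a query $\chi$, define
$$V(\chi)=\frac1Z\Bigl(\sum_{\mathcal P_1}\omega\,\mathbf E_{M_\theta}\chi(z,1)+\sum_{\mathcal Q_1}\omega\,\mathbf E_{M_\theta}\chi(z,0)\Bigr).$$
This is a function of the random levels. Since $k=\Omega(\sqrt n)$, we have $|S|\ge k/2$ with probability $1-o(1)$. Every profile in $\mathcal P_1$ vanishes at level $r+1$, and every profile in $\mathcal Q_1$ is at least $L/k$ there. So when $|S|\ge k/2$, all queries satisfy
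$$|V(\chi)-\mathbf E_D\,\chi(z,c(z))|\le(1-L/k)^{k/2}\le1/n\le\tau_*. \tag{10}$$

**Lemma 8.** *Let $0\le j<r$, and let the query $\chi$ be determined by $\mathcal F_j$. Then*
$$\bigl\|V(\chi)-\mathbf E[V(\chi)\mid\mathcal F_{j+1}]\bigr\|_L\lesssim\tau_*.$$

*Proof.* The number of components depends only on $r$. For $j=0$, apply Lemma 7 to each component, with $p=L$ and with $I$ the indicator of $U_1$. The claim follows from (9).

Let $j\ge1$, and condition on $\mathcal F_j$. Conditional expectation is a contraction, so it suffices to approximate $V(\chi)$ by some function of $\mathcal F_{j+1}$, with an error of norm $\lesssim\tau_*$.

The profiles $Q_h$ with $h<j$, and $P_{h,\ell}$ with $\ell<j$, are constant on the levels above $j$. Their contributions are therefore determined by $\mathcal F_{j+1}$. The other components fall into the following families.

| family | $j$-load $T$ | gap $g$ |
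|---|---|---|
| $\mathcal Q_j$ | $T_j$ | $0$ |
| $\mathcal P_j$ | $T_j$ | $t_{j+1}$ |
| $\{P_{h,\ell}:\ell\ge j\}$, for each $1\le h<j$ | $T_h$ | $t_{h+1}-t_{h+2}$ |

The members of each family are $j$-similar. Their aggregate $A$ is constant on levels $j+1,\dots,r$, and is smaller by $g$ on level $r+1$. For the first two rows this is (Q) and (P). For the third it follows from the weights of the $P_{h,\ell}$, because $j+1\ge h+2$. By (6) and (7), every family satisfies
$$g\,\bigl(1+\sqrt{k/T}\bigr)\lesssim\tau_*. \tag{11}$$

Fix a family, and let $\bar\omega$ be its total weight. Take $f=\chi(\cdot,0)$ for the first row and $f=\chi(\cdot,1)$ otherwise. The members have the same probabilities outside $U_j$. Fix those coordinates of $F$ at their common values, and regard $F$ as a function of the coordinates in $U_j$. Put $\bar x=T/n_j$. By Lemma 6 and (9), the family's contribution to $ZV(\chi)$ is
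$$\bar\omega F(\bar x)+\sum_{i\in U_j}\bigl(A(\ell(i))-\bar\omega\bar x\bigr)\,\partial_iF(\bar x), \tag{12}$$
up to an error of norm $\lesssim\tau_*$.

For $i\in U_j\setminus U_{j+1}$ we have $A(\ell(i))=A(j)$. For $i\in U_{j+1}$ we have $A(\ell(i))=A(j+1)-g\mathbf 1_{i\in S}$. Thus (12) is a function of $\mathcal F_{j+1}$ minus $gY$, where
$$Y=\sum_{i\in U_j}\bigl(\mathbf 1_{i\in S}-k/n_j\bigr)\,\partial_iF(\bar x).$$
Given $\mathcal F_j$, the terms of $Y$ are independent, have mean zero, and are at most 1 in absolute value. By (4), their variances sum to at most
$$\frac{k/n_j}{\bar x(1-\bar x)}\le \frac{2k}T.$$
Now (5) and (11) give $\|gY\|_L\lesssim\tau_*$. Summing over the families proves the lemma. □

*Proof of Theorem 5.* Suppose that $\tau\ge L^c\tau_*$ for a sufficiently large constant $c$. Fix the random bits of the algorithm. Consider the *ideal run*, in which a query $\chi$ of round $j+1$ receives the answer $\mathbf E[V(\chi)\mid\mathcal F_{j+1}]$. By induction, the queries of round $j+1$ are determined by $\mathcal F_j$, and the hypothesis $h$ is determined by $\mathcal F_r$.

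By Lemma 8 and Markov's inequality for the $L$th moment, a given answer differs from $V(\chi)$ by more than $\tau/2$ with probability at most $e^{-L}\le(Nn)^{-2}$. By (10) and a union bound, all ideal answers are legal with probability $1-o(1)$. Let the actual oracle return the ideal answer when it is legal, and the exact mean otherwise. The actual and ideal runs then coincide with probability $1-o(1)$.

Finally, condition on $\mathcal F_r$, and apply the first part of Lemma 6 to $f=h$ and the coordinates in $U_r$. Since $P$ and $Q$ are $r$-similar, $\mathbf E_{M_P}h$ and $\mathbf E_{M_Q}h$ have the same conditional mean. By (9), each has conditional variance $o(1)$. So with probability $1-o(1)$, the error of $h$ is at least
$$\frac{(1-\mathbf E_{M_P}h)+\mathbf E_{M_Q}h-1/n}{Z}=\frac12-o(1)>\epsilon .$$
This holds for every choice of the random bits. By averaging, there is a fixed assignment of levels on which the algorithm fails with probability $1-o(1)$, a contradiction. □

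*Remark.* For $\epsilon\le1/4$ we also get
$$\tau\le4\epsilon\,(\ln Nn)^C n^{-\sigma_r}, \tag{13}$$
with $C$ depending only on $r$. Indeed, run the algorithm on the distribution that follows $D$ with probability $4\epsilon$ and gives $z=\emptyset$ otherwise. This learns under $D$ with accuracy $1/4$ and tolerance $\tau/(4\epsilon)$. So for one round, the standard tolerance $\Theta(\epsilon/n)$ is optimal in both parameters, up to a power of $\ln Nn$.

## 5 Noisy Data and Horn Clauses

Suppose that each label is reversed independently with an unknown probability $\eta\le\eta_b<1/2$.

**Corollary 9.** *For every fixed $r$, monotone conjunctions are polynomially PAC learnable with random classification noise, by simulating an $r$-round algorithm, with sample size*
$$\tilde O\left(\frac{n^{1+1/\beta_r}}{\epsilon^3(1-2\eta_b)^2}\right).$$
*Here $\tilde O$ hides powers of the logarithms of $n$, $1/\epsilon$, $1/\delta$ and $1/(1-2\eta_b)$, where $\delta$ is the confidence parameter.*

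*Proof.* We follow the usual simulation [11, 14]. For a noisy example $(z,y)$ and a guess $\eta'\le\eta_b$, the quantity
$$\frac{(1-\eta')\chi(z,y)-\eta'\chi(z,1-y)}{1-2\eta'}$$
ranges over an interval of length at most $1/(1-2\eta_b)$. Its mean is within $|\eta-\eta'|/(1-2\eta_b)$ of $\mathbf E\chi(z,c(z))$.

Draw one sample for each round. Run REFINE with accuracy $\epsilon/2$ on these samples, for every $\eta'$ in a grid of spacing $\tau(1-2\eta_b)/2$. By Hoeffding's inequality, $\tilde O(\tau^{-2}(1-2\eta_b)^{-2})$ examples per round make all answers for the nearest guess legal with high probability. Repeat $O(\ln(1/\delta))$ times, and choose the hypothesis with the fewest disagreements on $\tilde O(\epsilon^{-2}(1-2\eta_b)^{-2})$ new examples. □

Thus two rounds already give the subquadratic dependence on $n$ asked for in [11].

We turn to logic programs, using the terminology of [11]. A nonrecursive constant-depth clause satisfying a determinate mode constraint is equivalent to a subclause of Cohen's clause BOTTOM [4].

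**Corollary 10.** *Fix $r$ and $\epsilon<1/2$, and consider $r$-round algorithms with polynomially many queries. The following hold up to polylogarithmic factors.*

1. *If BOTTOM has $k$ literals, these clauses can be learned in polynomial time with tolerance $k^{-\sigma_r}$.*
2. *In the version of the model without the predicate Equal, there is a fixed background knowledge for which no larger tolerance suffices.*
3. *Over any forest with at least one edge, learning nonrecursive Horn clauses of arity $m$ requires tolerance at most $m^{-\sigma_r}$.*

*Proof.* For part 1, introduce a Boolean variable for each literal, true when that literal and all literals supporting it succeed. Conjunctions of these variables define exactly the concepts of the subclauses that are closed under support. Apply Theorem 3.

For part 2, take two constants and a unary predicate $R$ that holds for one of them. The body of BOTTOM is $R(x_1),\dots,R(x_m)$, so $k=m$ and Theorem 5 applies.

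For part 3, let $R$ be the edge predicate, and let each argument range over one root and one non-root. With distinct new variables $y_u$, the literals $R(x_u,y_u)$ act as $m$ independent Boolean variables. Apply Theorem 5. □

All queries of Algorithm DET in [11] can be asked in one round, with tolerance $\epsilon/(4k)$. By (13) and the example in part 2, no one-round algorithm with polynomially many queries can improve this general guarantee by more than a polylogarithmic factor.

## 6 Remarks

### 6.1 Scope of the Lower Bound

Theorem 5 concerns additive tolerance, and hence the sample size obtained from the standard simulation. It is not a sample size bound for algorithms that inspect the examples directly. With unlimited time, such algorithms need only linearly many examples [2].

### 6.2 Further Research

For $r\ge2$ the dependence on the accuracy remains open, since Theorem 3 has $\epsilon^{3/2}$ and (13) has $\epsilon$. Our logarithmic factors depend on $r$, and sharp bounds for $r$ growing with $n$ would need a finer analysis.

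For forests with $n$ nodes, Corollary 10 uses only the arity $m$. It would be interesting to determine the best $r$-round tolerance as a function of both $m$ and $n$.

## A Estimates for Random Product Distributions

In both proofs $\bar x=\mathbf Ex_i$ and $s^2=\bar x(1-\bar x)$. We may assume $s>0$.

### A.1 Proof of Lemma 6

Put $\delta_i=x_i-\bar x$. Then $|\delta_i|\le\mu$, and the variance $v=\mathbf E\delta_i^2$ satisfies $v\le\bar x(\mu-\bar x)\le\mu s^2$. Expanding $F$ at $\bar x$ and using (4), we get
$$\mathbf E(F(x)-F(\bar x))^2=\sum_{R\ne\emptyset}v^{|R|}(\partial_RF(\bar x))^2\le\mu .$$

For the second claim, let $x^{(j)}=(x_1,\dots,x_{j-1},\bar x,\dots,\bar x)$. By multilinearity, the remainder to be bounded is the martingale $\sum_i\delta_iY_i$, where
$$Y_i=\partial_iF(x^{(i)})-\partial_iF(\bar x)=\sum_{j<i}\delta_j\,\partial_j\partial_iF(x^{(j)}),\qquad|Y_i|\le2 .$$
The vector $sY=(sY_i)_i$ is itself a martingale sum $\sum_j\delta_jH_j$. Here $H_j$ has coordinates $s\,\partial_j\partial_iF(x^{(j)})$ for $i>j$, and 0 for $i\le j$. Applying (4) to $\partial_jF$ shows that $|H_j|\le1$.

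Let $Z_j=s^2|H_j|^2$, which depends only on $x_1,\dots,x_{j-1}$. For any $h$, expansion at $x^{(h)}$ gives
$$\mathbf E\Bigl[\sum_{j\ge h}Z_j\Bigm|x_1,\dots,x_{h-1}\Bigr]=\sum_{h\le j<i}\ \sum_{R\subseteq\{h,\dots,j-1\}}s^4v^{|R|}\bigl(\partial_{R\cup\{j,i\}}F(x^{(h)})\bigr)^2\le1 .$$
The last step uses $v\le s^2$ and (4). Each set $R\cup\{j,i\}$ occurs only once, because $j$ and $i$ are its two largest elements.

We now argue as in the classical energy inequality [10]. Summing repeatedly over the last index,
$$\mathbf E\Bigl(\sum_jZ_j\Bigr)^p\le p!\sum_{j_1\le\dots\le j_p}\mathbf E\,Z_{j_1}\cdots Z_{j_p}\le p!\,.$$
Hence $\|(\sum_jZ_j)^{1/2}\|_p\le\sqrt p$. Since $v|H_j|^2\le\mu Z_j$, inequality (5) gives
$$\|sY\|_p\le C_0p\,(\mu+\sqrt{\mu p})\le2C_0p^{3/2}\sqrt\mu .$$
Since $v\sum_iY_i^2\le\mu|sY|^2$, a second application of (5) gives
$$\Bigl\|\sum_i\delta_iY_i\Bigr\|_p\le C_0p\,\bigl(2\mu+\sqrt\mu\,\|sY\|_p\bigr)=O(p^3\mu).\qquad\square$$

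### A.2 Proof of Lemma 7

Let $\xi_i$ be independent with mean zero and $|\xi_i|\le a$, and write $\xi^T=\prod_{i\in T}\xi_i$. Then, for all real coefficients $c_T$,
$$\Bigl\|\sum_Tc_T\xi^T\Bigr\|_p^2\le\sum_T(pa^2)^{|T|}c_T^2. \tag{14}$$
For $\xi_i=\pm a$ this follows from Bonami's hypercontractive inequality [16, Chap. 9]. The general case follows by Jensen's inequality, since each $\xi_i$ is a conditional expectation of such a variable.

Under the assumptions of the lemma, $1/(4p)\le\bar x\le1/(2p)$, so $s^2\ge1/(8p)$. Put
$$\xi_i=\frac{\mathbf E[x_i\mid I_i]-\bar x}{s},\qquad\zeta_i=\frac{x_i-\mathbf E[x_i\mid I_i]}{s},\qquad\alpha=(4p\mu)^2\le1 .$$
The two numerators are at most $1/(4p)$ and $\mu$ in absolute value. So $p\xi_i^2\le1/2$ and $p\zeta_i^2\le\alpha/2$.

Let $c_T=s^{|T|}\partial_TF(\bar x)$. Then $\sum_Tc_T^2\le1$ by (4), and $F(x)=\sum_Tc_T\prod_{i\in T}(\xi_i+\zeta_i)$. Given $I$, the $\zeta_i$ are independent with mean zero. Therefore
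$$F(x)-\mathbf E[F(x)\mid I]=\sum_{R\ne\emptyset}G_R\,\zeta^R,\qquad\text{where } G_R=\sum_{T\supseteq R}c_T\,\xi^{T\setminus R}.$$
Apply (14) to $\zeta$ conditionally on $I$, then the triangle inequality for $\|\cdot\|_{p/2}$, and then (14) to $\xi$. This gives
$$\Bigl\|\sum_{R\ne\emptyset}G_R\zeta^R\Bigr\|_p^2\le\sum_{R\ne\emptyset}(\alpha/2)^{|R|}\|G_R\|_p^2\le\alpha\sum_Tc_T^2\sum_{R\subseteq T}2^{-|T|}\le\alpha.\qquad\square$$
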